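\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cqfd}{\mbox{}\hfill\rule{.8em}{1.8ex}\medskip}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\step}[1]{\medskip\noindent{\it #1.}\ }
\newcommand{\tdx}{\tilde{\bf x}}
\newcommand{\tdc}{\tilde{\bf c}}
\newcommand{\tdS}{\widetilde S}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}

\title{On central intervals and hypercubes for the Hausdorff distance: exact computation in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ intervals can be summarized by the interval minimizing the sum of its squared Hausdorff distances to the data. Chavent and Saracco computed it in $O(n^3)$ operations. We obtain the optimal order $O(n)$, and we extend this bound to weighted $k$-dimensional intervals. For the Hausdorff distance induced by the $L_\infty$ metric, our algorithm is exact and deterministic, and its cost is linear in $n$ and polynomial in $k$. It also computes tropical Fr\'echet means and Fermat--Weber points. For the Hausdorff distance induced by the Euclidean metric, we obtain a linear expected cost in every fixed dimension.
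\end{abstract}

\section{Introduction}

A set of real observations is commonly described by a central value and by a dispersion around it. The two usual choices are:
\begin{itemize}
\item[-] the median, which minimizes the sum of the distances to the observations,
\item[-] the mean, which minimizes the sum of their squares.
\end{itemize}
In both cases the minimum measures the dispersion, and the cost of the computation is proportional to the size of the sample.

Chavent and Saracco (2008) studied the same construction for interval data. Let $\tdx_i=\prod_{j=1}^k[a_i^j,b_i^j]$, $i=1,\dots,n$, be $k$-dimensional intervals, which we call hypercubes as they do, and let $w_1,\dots,w_n$ be positive weights. A \emph{centrocube} (a \emph{central interval} if $k=1$) is a hypercube $\tdc=\prod_{j=1}^k[\alpha^j,\beta^j]$ which minimizes
\begin{equation}
\tdS_p(\tdc)=\Big(\sum_{i=1}^n w_i\,D(\tdx_i,\tdc)^p\Big)^{1/p}, \label{eq:S}
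\end{equation}
where $D$ is the Hausdorff distance induced by a metric $\delta$ on $\R^k$. Their main theorem treats $p=2$, $k=1$ and equal weights in $O(n^3)$ operations. They left open the weighted case, and also the case $k>1$, $p<\infty$.

We show that a number of operations linear in $n$ is enough:
\begin{itemize}
\item When $\delta$ is the $L_\infty$ metric and $p=1$ or $2$, an exact weighted centrocube can be found deterministically in $k^{O(1)}n$ operations. For intervals, $n^3$ is thus replaced by $n$.
\item When $\delta$ is the Euclidean metric, $p=2$ and $k$ is fixed, it can be found in an expected number $O(n)$ of operations.
\end{itemize}
The main difficulty is to be linear in $n$ and polynomial in $k$ simultaneously. An operation is an arithmetic operation or a comparison of real numbers; in section \ref{euclid} only, we also allow roots of polynomials of bounded degree. The bounds do not depend on the magnitude of the data, and ties are allowed.

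Section \ref{dist} expresses the distances in coordinates, and section \ref{classic} reviews earlier work. The $L_\infty$ metric is treated in section \ref{main}, with one subproblem deferred to the Appendix, and the Euclidean metric in section \ref{euclid}. Section \ref{conclu} discusses applications and limits.

\section{Distances between intervals and hypercubes} \label{dist}

We represent $\tdx_i$ by $q_i=(-{\bf a}_i,{\bf b}_i)\in\R^{2k}$ and $\tdc$ by $c=(-\boldsymbol\alpha,\boldsymbol\beta)$. Put $u=c-q_i$. The largest distance from a point of $[\alpha^j,\beta^j]$ to $[a_i^j,b_i^j]$ is $\max(0,u_j,u_{j+k})$, and the coordinates of a point of $\tdc$ can be chosen independently. Exchanging the two hypercubes changes $u$ into $-u$. For the $L_\infty$ metric, it follows that
\begin{equation}
D(\tdx_i,\tdc)=\max_{1\le s\le 2k}|u_s|, \label{eq:Dinf}
\end{equation}
and for the Euclidean metric that
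\begin{equation}
D(\tdx_i,\tdc)^2=\max\big(H(u),H(-u)\big),\quad H(u)=\sum_{j=1}^k\max(0,u_j,u_{j+k})^2. \label{eq:D2}
\end{equation}

A more symmetric form of (\ref{eq:Dinf}) will be convenient. For $d\ge2$, let $E$ be the space $\R^d$ modulo the constant vectors. The range $\|x\|=\max_jx_j-\min_jx_j$ is a norm on $E$, known as the tropical norm. Given $v_1,\dots,v_n\in E$, let
\begin{equation}
F(x)=\sum_{i=1}^n w_i\|x-v_i\|^p. \label{eq:F}
\end{equation}

\begin{lemma} \label{lem:red}
Let $\delta$ be the $L_\infty$ metric, $d=4k$ and $v_i=(q_i,-q_i)$. Any minimizer of $F$ yields a centrocube in $O(k)$ operations.
\end{lemma}
\pf Write $x=(x',x'')$ with $x',x''\in\R^{2k}$, and put $c=(x'-x'')/2$. Coordinates $s$ and $s+2k$ of $x-v_i$ differ by $2(c_s-q_{i,s})$. Hence $\|x-v_i\|\ge2\max_s|c_s-q_{i,s}|$, with equality when $x=(c,-c)$. So if $x$ minimizes $F$, then $c$ minimizes $\sum_iw_i\max_s|c_s-q_{i,s}|^p$ over $\R^{2k}$.

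If $\alpha^j>\beta^j$ for some $j$, replace both numbers by their average $\gamma$. No term increases, because $a_i^j-\alpha^j\le a_i^j-\gamma\le b_i^j-\gamma\le b_i^j-\beta^j$. \cqfd

\section{Existing results on central intervals and hypercubes} \label{classic}

\subsection{Interval data}
For $k=1$, equal weights and $p=1$ or $\infty$, the central interval is given by medians or midranges. Chavent (2004) found an explicit centrocube for $p=\infty$ and the $L_\infty$ metric. For $k=1$ and $p=2$, Chavent and Saracco (2008) solve a quadratic problem on each of $(n+1)^2$ rectangles, at a cost $O(n)$ per rectangle. They knew of no algorithm for the Euclidean metric when $k>1$.

\subsection{Means for polyhedral norms}
The minimizers of (\ref{eq:F}) are called tropical Fermat--Weber points when $p=1$ and tropical Fr\'echet means when $p=2$. Sabol et al.\ (2024) obtain the former from a minimum-cost flow. Ferry et al.\ (2025) compute the latter exactly by enumerating the quadratic pieces of $F$. Talbut et al.\ (2026) compute exact means for polytope norms with Wolfe's algorithm.

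\subsection{General optimization methods}
Two families of methods are relevant to (\ref{eq:F}).
\begin{itemize}
\item The multidimensional search of Megiddo (1984) solves many piecewise linear or quadratic problems in a time linear in $n$ but at least exponential in the dimension (Zemel, 1984, Megiddo and Tamir, 1993). Proposition \ref{prop:large} below adapts this method.
\item The dual of (\ref{eq:F}) is a flow problem on $m=O(nd)$ arcs with separable linear or quadratic costs. V\'egh (2016) solves such problems in $O(m^4\log m)$ operations. The flow algorithms of Chen et al.\ (2022) cost $m^{1+o(1)}$, up to factors depending on the magnitude of the data and on the accuracy.
\end{itemize}
Neither family gives a bound $d^{O(1)}n$. A similar trade-off appears in the transportation problem with $n$ sources and $d$ sinks, where Brenner (2008) avoids an exponential dependence on $d$ at the price of a factor $\log n$.

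\section{Main result} \label{main}

\begin{theorem} \label{th:main}
Let $p\in\{1,2\}$ and let $\delta$ be the $L_\infty$ metric. An exact centrocube of $n$ weighted hypercubes of $\R^k$ can be computed deterministically in $O(k^{16}n)$ operations. The cost is $O(k^3\log(2k)\,n)$ when $\log n\ge C_0k^3\log(2k)$, where $C_0$ is an absolute constant. The same bounds, with $d$ in place of $k$, hold for the minimization of (\ref{eq:F}) with arbitrary $v_1,\dots,v_n\in E$.

In particular, the central interval for a weighted $L_2$ combination of Hausdorff distances can be computed in $O(n)$ operations, and this order is optimal.
\end{theorem}

The proof combines two algorithms. The first is linear in $n$, up to an additive term which is exponential in a power of $d$. The second is polynomial in $d$ and loses only a factor $\log^2n$. It is used only when $\log n$ is itself polynomial in $d$.

\subsection{An exchange inequality}

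Let $V=\{1,\dots,d\}$. A set $A\subseteq V$ is \emph{proper} if $\emptyset\ne A\ne V$, and $\one_A$ is its indicator vector. For a pair $e=(j,l)$, $j<l$, we write $x_e=x_j-x_l$ and $v_{i,e}=v_{i,j}-v_{i,l}$. An \emph{instance of size $n\ge0$} is a function
\begin{equation}
F(x)=\sum_e\phi_e(x_e)+\sum_{i=1}^nw_i\|x-v_i\|^p, \label{eq:inst}
\end{equation}
where the $\phi_e$ are convex polynomials of degree at most $p$. To break ties, we minimize
$$
\Phi(x)=\big(F(x),\,x_1-x_d,\dots,x_{d-1}-x_d\big)
$$
in the lexicographic order. The map $\Phi$ is injective on $E$ and convex for this order. Its minimizer on a set $X$ is unique if it exists, and is denoted by $x^X$. On an affine subspace, a local minimizer is global. A minimizer cannot be interior to a segment of $X$ on which $F$ is affine, since $\Phi$ is strictly monotone on such a segment.

We say that $z$ \emph{conforms} to $u$ if $z_e$ lies between $0$ and $u_e$ for every pair $e$. A proper set $A$ is an \emph{upper set} of $u$ if its \emph{gap} $\gamma=\min_{j\in A}u_j-\max_{j\notin A}u_j$ is positive. In that case $\theta\one_A$ conforms to $u$ for $0\le\theta\le\gamma$. Every $u\ne0$ in $E$ has an upper set with gap at least $\|u\|/(d-1)$.

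The next lemma expresses that $F$ is L-convex in the sense of Murota (2003).

\begin{lemma} \label{lem:ex}
If $z$ conforms to $y-x$, then $\Phi(x+z)+\Phi(y-z)\le\Phi(x)+\Phi(y)$. Consequently:
\begin{itemize}
\item[(a)] For $\theta\ge0$, the function $f(A)=F(x+\theta\one_A)$ is submodular, that is, $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$.
\item[(b)] Let $X$ be a translate of an additive subgroup of $E$ such that $x^X$ exists. If $x$ and $x+z$ are in $X$ and $z\ne0$ conforms to $x^X-x$, then $\Phi(x+z)<\Phi(x)$.
\end{itemize}
\end{lemma}
\pf Put $x'=x+z$ and $y'=y-z$. The numbers $x'_e,y'_e$ lie between $x_e$ and $y_e$, and their sum is $x_e+y_e$. This gives the inequality for each $\phi_e$, and equality for the last $d-1$ components of $\Phi$.

For the term of index $i$, translate so that $v_i=0$. The same remark gives $\max(\|x'\|,\|y'\|)\le\max(\|x\|,\|y\|)$. Moreover $x'_j+y'_l$ lies between $x_j+y_l$ and $y_j+x_l$ for all $j,l$. Therefore
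$$
\max x'+\max y'\le\max x+\max y,\qquad \min x'+\min y'\ge\min x+\min y,
$$
so that $\|x'\|+\|y'\|\le\|x\|+\|y\|$. The pair $(\|x'\|,\|y'\|)$ is thus weakly majorized by $(\|x\|,\|y\|)$. Since $t^p$ is convex and increasing for $t\ge0$, we get $\|x'\|^p+\|y'\|^p\le\|x\|^p+\|y\|^p$.

For (a), apply the inequality to the points $x+\theta\one_A$ and $x+\theta\one_B$, with $z=\theta\one_{B\setminus A}$. For (b), take $y=x^X$. Then $y-z\in X$, so $\Phi(y-z)>\Phi(y)$. \cqfd

\subsection{An algorithm for large samples}

\begin{proposition} \label{prop:large}
The function (\ref{eq:F}) can be minimized in $O(nd^3\log d)+2^{O(d^3\log d)}$ operations.
\end{proposition}
\pf A \emph{flat} is a nonempty subset of $E$ defined by equations of the form $x_e=t$. Its \emph{blocks} are the classes of indices whose differences are constant on it. Its directions are the vectors which are constant on each block. We solve a more general problem: given an instance (\ref{eq:inst}) and a flat $X$ such that $x^X$ exists, find $x^X$.

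Note that $x^{X'}$ then exists for every flat $X'\subseteq X$. Indeed, $F$ is convex, quadratic on each of finitely many polyhedra, and bounded below on $X'$. So its minimizers on $X'$ form a polyhedron, which is nonempty (Frank and Wolfe, 1956). If this polyhedron had no lexicographic minimum, it would contain a lexicographically decreasing half-line. By convexity, $F$ would be non-increasing on the parallel half-line starting at $x^X$, a contradiction.

If $n=0$, the minimizers of $F$ on $X$ form an affine subspace which has a lexicographic minimum. It is therefore a single point, found by a linear system. Suppose now $n\ge1$. Choose an integer $\ell=O(d\log d)$ such that
\begin{equation}
\kappa\ge4^dN^2,\qquad\mbox{where }\ \kappa=2^\ell/d^2\ \mbox{ and }\ N=(d^2\ell)^d. \label{eq:par}
\end{equation}

\step{The table} For each pair $e$, split the numbers $v_{i,e}$ by $\ell$ levels of median selection (Blum et al., 1973). This gives fewer than $2^\ell$ thresholds, such that each of the open intervals they delimit contains at most $n/2^\ell$ of these numbers. The \emph{position} of $x_e$ is the threshold or the open interval where it lies. A \emph{cell} is a set of points with prescribed positions for all pairs. There are at most $R=2^{(\ell+1)d^2}$ cells. We group the $v_i$ by cell, and store $\sum w_i$ and $\sum w_iv_i$ for each group. All this costs $O(d^2(\ell n+R))$.

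\step{Reduction to a cell} Let $C$ be a nonempty cell. Call a group \emph{unsettled} if, for some pair, its position is the same open interval as that of $C$. These groups contain at most $n/\kappa$ points altogether. In any other group, the signs of the $x_e-v_{i,e}$ are known, and they are the same for all $x\in C$ and all $i$ in the group. The contribution of the group on $C$ is then $\sum w_i(x_j-x_l-v_{i,j}+v_{i,l})^p$ for known $j,l$. The two stored sums determine this polynomial up to a constant. In $O(d^2(R+n/\kappa))$ operations we thus obtain an instance $F_C$ of size at most $n/\kappa$ such that $F-F_C$ is constant on $C$.

\step{The search on a flat $X$} If $X$ is a point, return it. Otherwise, for each pair $e$ joining two blocks, locate $x^X_e$ among the thresholds by binary search. To compare $x^X_e$ with a threshold $t$, run the search on $X'=X\cap\{x_e=t\}$, with the same instance and the same table. This gives $y=x^{X'}$.

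Then, for each proper union $A$ of blocks of $X$, test whether $\Phi(y+\varepsilon\one_A)<\Phi(y)$ for all small $\varepsilon>0$. These points lie in one cell $C$, so the polynomial $F(y+\varepsilon\one_A)-F(y)$ can be computed from $F_C$. There are two cases.
\begin{itemize}
\item No set passes the test. Then $y=x^X$, and we return it. Indeed, an upper set of $x^X-y$ would be a union of blocks and would pass, by Lemma \ref{lem:ex}(b).
\item A set $A$ passes. Then $\Phi<\Phi(y)$ on the segment from $y+\varepsilon\one_A$ to $x^X$, which therefore misses $X'$. So $x^X_e-t$ is nonzero and has the sign of $(\one_A)_e$.
\end{itemize}
If the first case never occurs, we end up knowing the cell $C$ of $x^X$, and $C\cap X$ is a neighbourhood of $x^X$ in $X$. Hence $x^X$ is a local, and thus global, lexicographic minimizer for $F_C$ on $X$. We find it by applying the whole algorithm to $(F_C,X)$, with a new table.

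\step{Cost} A search starts at most $d^2\ell/2$ searches of lower dimension, so at most $N$ flats are visited with one table. Each accounts for at most $2^d$ reductions and one recursive call. By (\ref{eq:par}), the cost $T(n)$ for sizes up to $n$ satisfies
$$
T(n)\le O(d^2\ell n)+\Gamma+N\,T(\lfloor n/\kappa\rfloor),\qquad\Gamma=2^{O(d^3\log d)},
$$
where we count the calls of size $0$ in $\Gamma$. At depth $t$ there are at most $N^t$ calls, each of size at most $n/\kappa^t$. A positive size requires $\kappa^t\le n$, hence $N^t\le\sqrt n$. Since $N/\kappa\le1/2$, we obtain $T(n)=O(d^2\ell n+\Gamma\sqrt n)=O(d^2\ell n+\Gamma^2)$. \cqfd

\subsection{An algorithm polynomial in the dimension}

From now on $F$ is the function (\ref{eq:F}), and $x^*=x^E$. The first algorithm solves a whole problem of lower dimension for each comparison, which causes its exponential term. The second one obtains a comparison from a linear system and from one resolution of the following problem, where $y\in E$ is given:
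$$
\mathrm{(P}_y\mathrm{)}\ \left\{
\begin{array}{l}
\mbox{decide whether } y=x^*,\\
\mbox{and if not, find $z$ such that } \|z-x^*\|\le\|y-x^*\|/(4d).
\end{array}\right.
$$
The Appendix solves it in $O\big(d^7n(\log(2n)+d^2\log d)\big)$ operations. The idea of drawing exact information from an approximate solution goes back to Tardos (1985), and V\'egh (2016) combines it with trial points given by linear systems. Here each approximation settles half of the remaining comparisons for some pair.

\begin{proposition} \label{prop:poly}
The point $x^*$ can be computed in
$$
O\big(d^9n\log(2n)\,(\log(2n)+d^2\log d)\big)
$$
operations.
\end{proposition}
\pf For each pair $e$ we maintain an open interval $J_e$ containing $x^*_e$, initially $\R$. The pair is \emph{active} if $J_e$ contains some $v_{i,e}$. One round proceeds as follows.

Choose a spanning forest ${\cal T}$ of the graph of active pairs on $V$. For $e\in{\cal T}$, let $t_e$ be a median of those $v_{i,e}$ which lie in $J_e$. Let $X$ be the flat defined by $x_e=t_e$, $e\in{\cal T}$. Its blocks are the components of the graph. Define the unknown number
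$$
\eta=\max_{e\in{\cal T}}|x^*_e-t_e|\qquad(\eta=0\mbox{ if ${\cal T}$ is empty}).
$$
We first compute a point $y\in X$ such that
\begin{equation}
\|y-x^*\|\le(d-1)\eta. \label{eq:prox}
\end{equation}

\step{Construction of $y$} A pair $e$ joining two blocks is inactive, so each $x^*_e-v_{i,e}$ is nonzero and of known sign. The largest coordinates of $x^*-v_i$ therefore lie in a single block $B_i^+$. This block is known: it is the only one containing a coordinate larger than all those outside it. In the same way, the smallest coordinates lie in a known block $B_i^-$. Put
$$
r_i(x)=\max_{j\in B_i^+}(x_j-v_{i,j})-\min_{j\in B_i^-}(x_j-v_{i,j}).
$$
Then $F=\sum_iw_ir_i^p$ near $x^*$. If $A$ is a union of blocks, then for all $x$ and all real $\theta$,
\begin{equation}
r_i(x+\theta\one_A)=r_i(x)+\theta\sigma_i(A),\qquad\sigma_i(A)=[B_i^+\subseteq A]-[B_i^-\subseteq A], \label{eq:sigma}
\end{equation}
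where a bracket is $1$ if its condition holds and $0$ otherwise.

Recall that $F$ is not affine on any segment centred at $x^*$. For $p=1$, (\ref{eq:sigma}) then shows that there is only one block, and we let $y$ be the unique point of $X$. For $p=2$, it shows that each proper union $A$ of blocks has $\sigma_i(A)\ne0$ for some $i$. In this case, the $r_i$ are affine on $X$, and we let $y$ be any minimizer of $\sum_iw_ir_i^2$ on $X$, found by linear least squares. Differentiating in the direction $\one_A$, at $y$ and at $x^*$, gives
\begin{equation}
\sum_iw_i\sigma_i(A)\,r_i(y)=0=\sum_iw_i\sigma_i(A)\,r_i(x^*). \label{eq:bal}
\end{equation}

Suppose that $u=y-x^*$ has an upper set $A$ with gap larger than $\eta$. Since $|u_e|\le\eta$ for $e\in{\cal T}$, the set $A$ is a proper union of blocks. This is impossible for $p=1$. For $p=2$, we have
$$
\min_{j\in B_i^+}u_j-\max_{j\in B_i^-}u_j\ \le\ r_i(y)-r_i(x^*)\ \le\ \max_{j\in B_i^+}u_j-\min_{j\in B_i^-}u_j .
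$$
So $r_i(y)-r_i(x^*)$ is positive when $\sigma_i(A)=1$ and negative when $\sigma_i(A)=-1$. This contradicts (\ref{eq:bal}). All gaps of $u$ are thus at most $\eta$, which proves (\ref{eq:prox}).

\step{One comparison} We now solve $\mathrm{(P}_y\mathrm{)}$, and stop if $y=x^*$. Otherwise (\ref{eq:prox}) gives $\eta>0$ and $\|z-x^*\|\le\eta/4$. Choose $e\in{\cal T}$ maximizing $|z_e-t_e|$. Then
$$
|z_e-t_e|\ge3\eta/4>|z_e-x^*_e|,
$$
so $x^*_e-t_e$ is nonzero and has the sign of $z_e-t_e$. We replace $J_e$ by its part lying strictly on that side of $t_e$.

\step{Cost} The number of indices $i$ with $v_{i,e}\in J_e$ is at least halved. There are therefore $O(d^2\log(2n))$ rounds. Apart from $\mathrm{(P}_y\mathrm{)}$, a round costs $O(d^2n+d^3)$. \cqfd

\subsection{Proof of Theorem \ref{th:main}}

If $\log n$ exceeds a suitable constant multiple of $d^3\log d$, Proposition \ref{prop:large} minimizes (\ref{eq:F}) in $O(nd^3\log d)$ operations. Otherwise Proposition \ref{prop:poly} does so in $O(nd^{15}\log^2d)$ operations. Lemma \ref{lem:red} then gives the centrocube.

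Finally, when $p=2$ and the intervals are reduced to points, the central interval is their weighted mean. It depends on every observation, so the order $n$ cannot be improved. \cqfd

\section{The Euclidean case} \label{euclid}

For the Euclidean metric, the two terms of (\ref{eq:D2}) are equal along curved surfaces, and the search on flats no longer applies. We use two published results instead.
\begin{itemize}
\item \emph{Cuttings} (Chazelle, 1993). Given $m$ hyperplanes in a space of fixed dimension, one can cover the space, in $O(m)$ operations, by $O(1)$ closed and possibly unbounded simplices, the interior of each meeting at most $m/2$ hyperplanes.
\item \emph{Implicit LP-type problems} (Chan, 2004; Chan et al., 2022, Theorem 4.5). Consider an LP-type problem of bounded combinatorial dimension, in which an input of size $n$ stands for a set of constraints. Assume that: (i) a basis of any bounded set of constraints, or of any input of bounded size, is found in $O(1)$ operations; (ii) one can test in $O(n)$ operations whether a basis satisfies all the constraints of an input; (iii) one can build in $O(n)$ operations $O(1)$ inputs of size at most $3n/4$ whose constraints together are those of the input. Then the problem is solved in an expected number $O(n)$ of operations.
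\end{itemize}

\begin{theorem} \label{th:euclid}
Let $k$ be fixed, $p=2$, and let $\delta$ be the Euclidean metric. A randomized algorithm computes an exact centrocube of $n$ weighted hypercubes in an expected number $O(n)$ of operations, a real root of a polynomial of bounded degree counting as one operation.
\end{theorem}
\pf Projecting each $c_s$ on $[\min_iq_{i,s},\max_iq_{i,s}]$ preserves the inequalities $\alpha^j\le\beta^j$ and does not increase (\ref{eq:D2}). We may thus restrict $c$ to the polytope $K$ defined by these bounds and inequalities. Let $\Delta_i(c)$ be the convex function $\max(H(c-q_i),H(q_i-c))$.

Call a convex $C^1$ function of one variable \emph{simple} if it is a polynomial of degree at most $2$ on a closed interval, and affine on each side of it. The finite ends of this interval are its \emph{knots}. An input of size $n$ is a function
$$
G(c)=\sum_{s=1}^{2k}\psi_s(c_s)+\sum_{i=1}^nw_i\Delta_i(c),\qquad\psi_s\mbox{ simple}.
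$$
We claim that, for $n\ge1$, one can write $G$ in $O(n)$ operations as the maximum of $O(1)$ inputs of size at most $3n/4$.

Consider the $3k$ linear forms $c_s$ and $c_j-c_{j+k}$. For each, choose $O(k)$ thresholds so that every open interval they delimit contains at most $n/(6k)$ of its values at the $q_i$. Add the knots of $\psi_s$ to the thresholds of $c_s$. As in Proposition \ref{prop:large}, the positions of the forms define $O(1)$ cells. Fix a nonempty cell $C$, and let $C_s$ be its position for the form $c_s$.

For at least $n/2$ indices $i$, no form has its value at $q_i$ in the corresponding open interval of $C$. The sign of each form at $c-q_i$ is then constant on $C$. For such an index, $H(\pm(c-q_i))$ coincides on $C$ with a known function
$$
g_i^\pm(c)=\sum_{s\in I_i^\pm}\max\big(0,\pm(c_s-q_{i,s})\big)^2 .
$$
Here $I_i^\pm$ contains at most one of $j$ and $j+k$ for each $j$, and $\pm(c_s-q_{i,s})>0$ on $C_s$ for $s\in I_i^\pm$. We have $g_i^\pm\le\Delta_i$ everywhere. On $C$, the difference $g_i^+-g_i^-$ is an affine function of $\hat c=(c_1,\dots,c_{2k},c_1^2,\dots,c_{2k}^2)$.

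Build a cutting of $\R^{4k}$ for the zero sets of those affine functions which are not constant. On each simplex $\Sigma$, at least $n/4$ of the affine functions are nonnegative throughout or nonpositive throughout. Replace the corresponding $\Delta_i$ by $g_i^+$ or $g_i^-$ accordingly. For each $s$, the sum of $\psi_s$ and of the new terms in $c_s$ is convex and $C^1$, and it is a polynomial of degree at most $2$ on the closure of $C_s$. Replace it, outside this closure, by its tangents at the ends. This makes it simple and does not increase it.

We obtain an input $G_{C,\Sigma}\le G$ of size at most $3n/4$, equal to $G$ at every $c\in C$ with $\hat c\in\Sigma$. Hence $G=\max_{C,\Sigma}G_{C,\Sigma}$, as claimed.

Iterating this decomposition defines, without our computing it, a finite family of inputs $G'$ of size $0$ whose maximum is $G$. Let $G$ stand for the convex constraints $G'(c)\le\tau$. Minimizing $(\tau,c)$ lexicographically over $c\in K$ under such constraints is an LP-type problem, whose combinatorial dimension is bounded by Helly's theorem. Condition (i) holds because boundedly many constraints form a semialgebraic problem of bounded size. Condition (ii) is the test $G(c)\le\tau$, and (iii) is the claim. Starting with $\psi_s=0$ gives the theorem. \cqfd

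\section{Concluding remarks} \label{conclu}

As functions of the sample size, the centrocubes studied here cost no more than the mean of real observations. The same holds for the associated dispersion, which requires one evaluation of (\ref{eq:S}). In dynamic clustering, the prototypes of all the classes can therefore be updated exactly in linear time, with the Hausdorff distance between the hypercubes themselves. The coordinate-wise centrocube of Chavent and Saracco (2008), and the dispersions they use to scale the variables, now cost $O(kn)$ instead of $O(kn^3)$.

These are worst-case bounds with large constants, and we make no claim about practical speed. The exponent $16$ has not been optimized, and flow algorithms remain preferable when $k$ is comparable to $n$. We do not know whether $O(kn)$ operations suffice in Theorem \ref{th:main}, or whether Theorem \ref{th:euclid} holds without randomization.

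\appendix
\section*{Appendix: Resolution of problem $\mathrm{(P}_y\mathrm{)}$}

A submodular function on the subsets of $V$ can be minimized deterministically with $O(d^5)$ evaluations and $O(d^6)$ other operations (Orlin, 2009). This remains true if some elements are forced into or out of the set. Each evaluation below costs $O(dn)$, so each \emph{minimization} costs $O(d^6n)$. Steps 1 to 4 estimate $\|y-x^*\|$, and step 5 produces $z$.

\step{1. Reduction to half-lines} For a proper set $A$, let $\theta_A$ minimize $\Phi(y+\theta\one_A)$ over $\theta\ge0$, and put $\theta^*=\max_A\theta_A$. Then
\begin{equation}
\theta^*\le\|y-x^*\|\le(d-1)\theta^*. \label{eq:est}
\end{equation}
Indeed, if $\theta_A>\|y-x^*\|$, then $-\varepsilon\one_A$ conforms to $x^*-y-\theta_A\one_A$ for small $\varepsilon>0$. By Lemma \ref{lem:ex}(b), this contradicts the definition of $\theta_A$. Next, if $y\ne x^*$, let $A$ be an upper set of $x^*-y$ with gap $\gamma\ge\|y-x^*\|/(d-1)$. If $\theta_A<\gamma$, then $(\gamma-\theta_A)\one_A$ conforms to $x^*-y-\theta_A\one_A$, which is again a contradiction.

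\step{2. The slopes are submodular} For $\theta\ge0$ and $A\subseteq V$, let $h_\theta(A)$ be the right derivative of $F(y+\theta\one_A)$ with respect to $\theta$. We show that $h_\theta$ is submodular.

Let $f(A)=\max_{j\in A}\lambda_j$ and $g(A)=\max_{j\notin A}\mu_j$, where $\lambda_j,\mu_j\ge0$ and an empty maximum is $0$. Both functions are nonnegative and submodular, $f$ is non-decreasing and $g$ is non-increasing. The product $fg$ is submodular too. Indeed, its increment when $j$ is added to $A$ is
$$
f(A\cup\{j\})\,\big(g(A\cup\{j\})-g(A)\big)+g(A)\,\big(f(A\cup\{j\})-f(A)\big),
$$
and both terms are non-increasing in $A\subseteq V\setminus\{j\}$.

Now fix $i$, and put $u=y-v_i$, $M=\max_ju_j$ and $m=\min_ju_j$. Put also $M_A=\max_{j\in A}u_j$ and $m_A=\min_{j\notin A}u_j$, with $M_\emptyset=-\infty$ and $m_V=+\infty$. The number
$$
\nu=\|u+\theta\one_A\|=\max(M,M_A+\theta)-\min(m_A,m+\theta)
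$$
has right derivative $\nu'=f_0+g_0-1$, where $f_0=[M_A+\theta\ge M]$ and $g_0=[m_A\le m+\theta]$. These two functions have the forms $f$ and $g$, which settles the case $p=1$. For $p=2$ we need $\nu\nu'$. Write $t_+=\max(t,0)$. If $\theta\le M-m$, checking the four values of $(f_0,g_0)$ gives
$$
\nu\nu'=(M-m-\theta)(f_0+g_0-1)+(M_A+\theta-M)_+\,g_0+f_0\,(m+\theta-m_A)_+ .
$$
If $\theta>M-m$, then $\nu=M_A+\theta-m_A$ and $f_0=g_0=1$ for proper $A$, while $\nu'=0$ for $A=\emptyset$ and $A=V$. Hence
$$
\nu\nu'=(\theta-M+m)f_0g_0+(M_A-m)_+\,g_0+f_0\,(M-m_A)_+ .
$$
Up to a constant, both expressions are nonnegative combinations of functions of the forms $f$, $g$ and $fg$. So $h_\theta$ is submodular.

\step{3. Testing whether $\theta<\theta^*$} Call \emph{breakpoints} the numbers $M-u_j$ and $u_j-m$, for all $i$ and $j$, together with $+\infty$. There are at most $2dn+1$ of them, and the smallest is $0$. If $\tau<\tau'$ are consecutive breakpoints, then $h_\theta(A)$ is an affine non-decreasing function of $\theta$ on $[\tau,\tau')$.

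Given $\theta\in[\tau,\tau')$, choose $\theta'\in(\theta,\tau')$. For proper $A$, the last $d-1$ components of $\Phi$ decrease lexicographically in the direction $\one_A$ exactly when $d\in A$. Therefore
$$
\theta<\theta_A\iff h_\theta(A)<0,\ \mbox{ or }\ \big(d\in A\mbox{ and }h_{\theta'}(A)\le0\big).
$$
We can thus test whether $\theta<\theta^*$ with $d$ minimizations. One is that of $h_\theta$, which vanishes at $\emptyset$ and $V$. The others are those of $h_{\theta'}$ over the sets containing $d$ but not $l$, for each $l<d$.

By (\ref{eq:est}), the test at $\theta=0$ decides whether $y=x^*$. If $y\ne x^*$, we sort the breakpoints and find, with $O(\log(dn))$ tests, consecutive ones such that $\tau<\theta^*\le\tau'$.

\step{4. Estimating $\theta^*$} We look for $\bar\theta\in[\theta^*,2\theta^*]$. If $\tau'$ is finite and $\tau'/2<\theta^*$, take $\bar\theta=\tau'$. Otherwise $\theta^*<\tau'$. Each $A$ with $\theta_A>\tau$ then has $\theta_A$ inside $(\tau,\tau')$, and $F$ cannot be affine on the corresponding segment. Consequently
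$$
h_\theta(A)=Q(A)(\theta-\theta_A)\ \mbox{ on }[\tau,\tau'),\qquad Q(A)>0,
$$
and two evaluations give $\theta_A$.

We use Newton's method with a doubled step, in the spirit of Dadush et al.\ (2021). Start from $\xi_0=\tau$. Given $\xi_t\in[\tau,\theta^*)$, let $A_t$ minimize $h_{\xi_t}$. The minimum is negative, so $\theta_t=\theta_{A_t}$ exceeds $\xi_t$. Put $\xi_{t+1}=2\theta_t$. If $\xi_{t+1}\ge\theta^*$, stop with $\bar\theta=\xi_{t+1}$.

If the iteration goes on, then $\theta_{t+1}>2\theta_t$, and the choice of $A_t$ gives
$$
Q(A_t)(\theta_t-\xi_t)\ge Q(A_{t+1})(\theta_{t+1}-\xi_t)\ge2\,Q(A_{t+1})(\theta_t-\xi_t).
$$
Put $h=h_{\theta^*}$, which is nonnegative and submodular. The numbers $h(A_t)=Q(A_t)(\theta^*-\theta_t)$ are thus at least halved at each iteration, and all but possibly the last are positive.

Such a sequence is short, by an argument close to those of Devanur et al.\ (2013) and Goemans et al.\ (2017). For $j\ne l$, let $B_{jl}$ minimize $h$ among the sets containing $j$ but not $l$. A proper set $A$ equals $\bigcup_{j\in A}\bigcap_{l\notin A}B_{jl}$. Both $h(B\cup B')$ and $h(B\cap B')$ are at most $h(B)+h(B')$. Hence
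$$
\max_{j\in A,\,l\notin A}h(B_{jl})\le h(A)\le d^2\max_{j\in A,\,l\notin A}h(B_{jl}).
$$
The positive values of $h$ therefore lie in at most $d^2$ intervals of the form $[\omega,d^2\omega]$. So there are $O(d^2\log d)$ iterations.

\step{5. Halving the error} By (\ref{eq:est}), the number $\rho_0=d\bar\theta$ satisfies $\|y-x^*\|\le\rho_0\le2d\|y-x^*\|$. Given $x$ and $\rho>0$ with $\|x-x^*\|\le\rho$, we show how to find a point within $\rho/2$ of $x^*$. Doing so $\lceil\log_2(8d^2)\rceil$ times, starting from $(y,\rho_0)$, gives $z$. We use the proximity and steepest descent arguments of L-convex analysis (Murota, 2003, Kolmogorov and Shioura, 2009), which we repeat because of the tie-breaking.

Let $\theta=\rho/(2d)$, and let $\bar x$ minimize $\Phi$ on the grid $x+\theta\mathbb{Z}^d$ of $E$. This point exists since $F$ is coercive. No upper set $A$ of $x^*-\bar x$ has a gap of $\theta$ or more, since $\bar x+\theta\one_A$ would be better than $\bar x$ by Lemma \ref{lem:ex}(b). Hence $\|\bar x-x^*\|\le\rho/2$ and $\|\bar x-x\|\le3d\theta$.

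A \emph{move} replaces $x$ by the point $x'=x+\theta\one_A$, $A\subseteq V$, at which $\Phi$ is smallest. By Lemma \ref{lem:ex}(a), it takes $O(d)$ minimizations. Namely, we treat the cases $d\in A$ and $d\notin A$ separately, and in each we exclude $j=1,\dots,d-1$ in turn whenever this preserves the minimum of $F$.

Suppose that $x\ne\bar x$. Write $\bar x-x=\theta u$ with $u\in\mathbb{Z}^d$, and let $U^+$ and $U^-$ be the sets where $u$ is largest and smallest.
\begin{itemize}
\item If $Z=U^+\setminus A$ is nonempty, it is the set where $u-\one_A$ is largest, so $\theta\one_Z$ conforms to $\bar x-x'$. By Lemma \ref{lem:ex}(b), $A\cup Z$ is better than $A$.
\item If $Z=U^-\cap A$ is nonempty, it is the set where $u-\one_A$ is smallest, so $-\theta\one_Z$ conforms to $\bar x-x'$. Then $A\setminus Z$ is better than $A$.
\end{itemize}
Both cases are impossible. So $U^+\subseteq A$ and $U^-\cap A=\emptyset$, which gives $\|\bar x-x'\|\le\|\bar x-x\|-\theta$. A move from $\bar x$ stays at $\bar x$, so $3d$ moves end at $\bar x$.

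\medskip
Altogether there are $O(\log(2n)+d^2\log d)$ tests, iterations and moves, each using $O(d)$ minimizations. Problem $\mathrm{(P}_y\mathrm{)}$ is thus solved in $O\big(d^7n(\log(2n)+d^2\log d)\big)$ operations. \cqfd

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E. (1973). Time bounds for selection. {\it J. Comput. System Sci.} 7, 448--461.
\item Brenner, U. (2008). A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. {\it Oper. Res. Lett.} 36, 408--413.
\item Chan, T.M. (2004). An optimal randomized algorithm for maximum Tukey depth. {\it Proc. SODA 2004}.
\item Chan, T.M., Har-Peled, S., Jones, M. (2022). Optimal algorithms for geometric centers and depth. {\it SIAM J. Comput.} 51. Numbering as in arXiv:1912.01639.
\item Chavent, M. (2004). An Hausdorff distance between hyper-rectangles for clustering interval data. In {\it Classification, Clustering, and Data Mining Applications}, Springer.
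\item Chavent, M., Saracco, J. (2008). On central tendency and dispersion measures for intervals and hypercubes. {\it Comm. Statist. Theory Methods} 37. arXiv:0804.2247.
\item Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. {\it Discrete Comput. Geom.} 9, 145--158.
\item Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. {\it Proc. FOCS 2022}.
\item Dadush, D., Koh, Z.K., Natura, B., V\'egh, L.A. (2021). An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. {\it Proc. ESA 2021}.
\item Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A., Singh, M. (2013). On the approximation of submodular functions. arXiv:1304.4948.
\item Ferry, K., Lin, B., Am\'endola, C., Monod, A., Yoshida, R. (2025). Tropical Fr\'echet means: a polyhedral approach to exact optimization. arXiv:2502.05322.
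\item Frank, M., Wolfe, P. (1956). An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.} 3, 95--110.
\item Goemans, M.X., Gupta, S., Jaillet, P. (2017). Discrete Newton's algorithm for parametric submodular function minimization. {\it Proc. IPCO 2017}.
\item Kolmogorov, V., Shioura, A. (2009). New algorithms for convex cost tension problem with application to computer vision. {\it Discrete Optim.} 6, 378--393.
\item Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. {\it J. ACM} 31, 114--127.
\item Megiddo, N., Tamir, A. (1993). Linear time algorithms for some separable quadratic programming problems. {\it Oper. Res. Lett.} 13, 203--211.
\item Murota, K. (2003). {\it Discrete Convex Analysis}. SIAM.
\item Orlin, J.B. (2009). A faster strongly polynomial time algorithm for submodular function minimization. {\it Math. Program.} 118, 237--251.
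\item Sabol, J., Barnhill, D., Yoshida, R., Miura, K. (2024). Tropical Fermat--Weber polytropes. arXiv:2402.14287.
\item Talbut, R., McCormack, A., Monod, A. (2026). On the uniqueness of Fr\'echet means for polytope norms. arXiv:2603.15785.
\item Tardos, \'E. (1985). A strongly polynomial minimum cost circulation algorithm. {\it Combinatorica} 5, 247--255.
\item V\'egh, L.A. (2016). A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. {\it SIAM J. Comput.} 45, 1729--1761.
\item Zemel, E. (1984). An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. {\it Inform. Process. Lett.} 18, 123--128.
\end{list}}

\end{document}
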